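# A Short Proof of Gauss-Newton Convergence for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss-Newton methods of Furmston and Lever precondition the policy gradient of a Markov decision process (MDP) with part of the Hessian. Their main guarantee is that the second method is attracted to every non-degenerate local maximum, at an explicit linear rate, for every step size in $(0,2)$. We give a short proof of this theorem, of its companion for the first method, and of the Hessian analysis behind both. One elementary relation for a product of positive numbers yields the policy Hessian theorem together with the matrix inequality that controls the step size. A brief induction handles value consistent policies, with no ergodicity assumption. No result on MDPs or on iterative methods is quoted. We also restore a term missing from one formula in the original statement, and show by example that it is needed.

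## 1. Introduction

Policy search methods optimize a parametrized controller for an MDP using local information about the expected reward, usually its gradient (Sutton et al., 2000). Because the gradient can be badly scaled, it is often preconditioned, as in natural gradient ascent (Kakade, 2002). Another option is to maximize a lower bound on the objective, as in Expectation Maximization (EM) (Dempster et al., 1977; Dayan and Hinton, 1997).

The Hessian is also available in closed form (Baxter and Bartlett, 2001), but it can be indefinite and is hard to estimate. Furmston and Barber (2012) proposed keeping just one of its terms. Furmston and Lever (2013, 2015) developed this idea into two Gauss-Newton methods and analysed their convergence, and a journal version followed (Furmston et al., 2016). Their decomposition of the Hessian remains in use (Zhang et al., 2019; Manivannan and Venkataraman, 2026). We write FL for the 2015 paper, and all comparisons are with that version.

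We take the main theorem of FL to be their Theorem 10, which guarantees convergence for a step size that can be chosen without knowing the MDP. Its proof depends on their Theorems 3, 4, 7 and 9, on several auxiliary lemmas, and on Ostrowski's theorem. The longest step expands the Hessian over trajectories and rearranges a sum with three time indices.

Our approach is to sum over time first and differentiate afterwards. For positive numbers $r_1,\dots,r_t$,

$$
\sum_{\tau=1}^t\log r_\tau\;\le\; r_1\cdots r_t-1\;=\;\sum_{\tau=1}^t (r_\tau-1)\,r_{\tau+1}\cdots r_t, \tag{1}
$$

because $\log x\le x-1$ and the last sum telescopes. We apply (1) to the likelihood ratios of two policies. The paper is organized around three consequences.

- In Section 3.1 the equality in (1) gives the policy Hessian theorem (FL, Theorems 3 and 4), and the inequality compares the Hessian with the preconditioner.
- In Section 3.2 the cross term of this expansion is shown to vanish at every stationary point of a value consistent parametrization. FL's Theorem 7 requires a local optimum and an ergodic chain.
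- In Section 4 we deduce both convergence theorems (FL, Theorems 9 and 10).

Section 5 compares the argument with earlier ones and credits its ingredients. Appendix A contains the complete proofs.

## 2. Preliminaries and Background

Section 2.1 fixes the notation for MDPs, and Section 2.2 defines the two methods.

### 2.1 Markov Decision Processes

An MDP has an initial distribution $D$, a transition kernel $P$, a reward $R(s,a)\in[0,R_{\max}]$ and a discount factor $\gamma\in[0,1)$. Actions are drawn from a policy $\pi(a|s;w)$, where $w$ lies in an open set $\mathcal W\subseteq\mathbb R^n$. In continuous spaces, sums are read as integrals.

Let $\mathbb E$ denote expectation over the trajectory $(s_t,a_t)_{t\ge1}$ generated with parameter $w$, and put

$$
\langle f\rangle:=\mathbb E\sum_{t\ge1}\gamma^{t-1}f(s_t,a_t).
$$

In FL's notation this is $\sum_{s,a}p_\gamma(s,a;w)f(s,a)$. The objective is $U(w):=\langle R\rangle$, and its Hessian is $\mathcal H(w)$. The expected discounted rewards from a given state and from a given state-action pair are $V(s;w)$ and $Q(s,a;w)$. The advantage is $A:=Q-V$. Suppressing $w$, we have

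$$
U=\sum_s D(s)V(s),\qquad V(s)=\sum_a\pi(a|s)Q(s,a),\qquad Q(s,a)=R(s,a)+\gamma\sum_{\tilde s}P(\tilde s|s,a)V(\tilde s). \tag{2}
$$

We make explicit the smoothness conventions under which FL work.

**Assumption 1.** The policy is positive and twice continuously differentiable in $w$. The functions $U,V,Q$ are twice differentiable, and the matrices in (3) below are continuous. The expectations that we differentiate converge absolutely and may be differentiated under the expectation sign.

For a finite MDP the first sentence implies the others. Indeed, $V$ and $p_\gamma$ are then rational functions of the action probabilities with non-vanishing denominators. Appendix B gives a sufficient condition for general spaces.

### 2.2 Policy Search Methods

Write $\ell:=\log\pi$ and define

$$
\begin{aligned}
\mathcal H_1&:=\langle Q\,\nabla\ell\,\nabla^\top\ell\rangle, &\quad \mathcal H_2&:=\langle Q\,\nabla\nabla^\top\ell\rangle, &\quad \mathcal H_{12}&:=\langle\nabla\ell\,\nabla^\top Q\rangle,\\
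\mathcal A_1&:=\langle A\,\nabla\ell\,\nabla^\top\ell\rangle, & \mathcal A_2&:=\langle A\,\nabla\nabla^\top\ell\rangle .
\end{aligned}\tag{3}
$$

For a step size $\alpha>0$, the first and second Gauss-Newton methods iterate the maps

$$
G_1(w):=w-\alpha\big(\mathcal A_1(w)+\mathcal A_2(w)\big)^{-1}\nabla U(w),\qquad G_2(w):=w-\alpha\,\mathcal H_2(w)^{-1}\nabla U(w).
$$

A point $w^*$ is a *point of attraction* of $G$ if every sequence $w_{k+1}=G(w_k)$ that starts close enough to $w^*$ converges to it. The *rate* is the supremum of $\limsup_k\|w_k-w^*\|^{1/k}$ over these sequences. It does not depend on the norm, and it is the rate that FL obtain from Ostrowski's theorem. We write $\rho(\cdot)$ for the spectral radius.

## 3. The Hessian of the Objective

The convergence theorems need some facts that hold at every parameter (Section 3.1) and one that holds at stationary points (Section 3.2).

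### 3.1 The Policy Hessian Theorem and Definiteness

Averaging (1) along trajectories gives the following comparison of two policies.

**Lemma 1.** *Let $w\in\mathcal W$, let $v$ be near $w$, and put $r(s,a):=\pi(a|s;v)/\pi(a|s;w)$. Then*

$$
\big\langle Q(\cdot\,;w)\log r\big\rangle\;\le\;U(v)-U(w)\;=\;\big\langle (r-1)\,Q(\cdot\,;v)\big\rangle. \tag{4}
$$

*Proof.* Given in Appendix A.1.

The weights in $\langle\cdot\rangle$ do not depend on $v$, so (4) can be differentiated in $v$ by the product rule alone. Doing so twice gives the next theorem.

**Theorem 1 (Policy Hessian).** *At every $w\in\mathcal W$:*

*(a) $\mathcal H=\mathcal H_1+\mathcal H_2+\mathcal H_{12}+\mathcal H_{12}^\top$.*

*(b) $\mathcal H_1+\mathcal H_2=\mathcal A_1+\mathcal A_2$. Moreover $\mathcal A_2=0$ if the policy has constant curvature, meaning that $\nabla\nabla^\top\ell$ does not depend on the action.*

*(c) $\mathcal H-\mathcal H_2$ is positive-semidefinite.*

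*Proof.* Given in Appendix A.1.

### 3.2 Analysis at a Stationary Point

The following notion is FL's Definition 2. We write $\partial_i$ for $\partial/\partial w_i$.

**Definition 1.** A parametrization is *value consistent* if two conditions hold for every $w$ and $i$ such that $\partial_iV(\cdot\,;w)$ is not identically zero:

1. The function $\partial_iV(\cdot\,;w)$ does not take both positive and negative values.
2. If $\partial_iV(s;w)=0$, then $\partial_i\pi(a|s;w)=0$ for all $a$.

**Theorem 2.** *If the parametrization is value consistent and $\nabla U(w^*)=0$, then $\mathcal H_{12}(w^*)=0$, and hence*

$$
\mathcal H(w^*)=\mathcal A_1(w^*)+\mathcal A_2(w^*).
$$

*If also $\gamma>0$, then $\nabla V(s_t;w^*)=0$ almost surely for every $t$. For a discrete ergodic chain this means that $\nabla V(s;w^*)=0$ at every state.*

*Proof.* Given in Appendix A.2.

The statement about $\nabla V$ does need $\gamma>0$. When $\gamma=0$, the policy outside the support of $D$ has no effect on $U$.

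## 4. Convergence Analysis of the Gauss-Newton Methods

In both theorems $\nabla U(w^*)=0$, and all matrices are evaluated at $w^*$.

**Theorem 3 (First Gauss-Newton method).** *Let $\mathcal A_1+\mathcal A_2$ be invertible.*

*(a) $G_1$ is Fréchet differentiable at $w^*$, with $\nabla G_1=I-\alpha(\mathcal A_1+\mathcal A_2)^{-1}\mathcal H$.*

*(b) If $\mathcal H$ and $\mathcal A_1+\mathcal A_2$ are negative-definite and $0<\alpha<2/\rho\big((\mathcal A_1+\mathcal A_2)^{-1}\mathcal H\big)$, then $w^*$ is a point of attraction with rate $\rho(\nabla G_1)<1$.*

*(c) If the parametrization is value consistent, then $\nabla G_1=(1-\alpha)I$, and $w^*$ is a point of attraction for every $\alpha\in(0,2)$. Convergence is linear with rate $|1-\alpha|$ for $\alpha\neq1$, and super-linear for $\alpha=1$.*

**Theorem 4 (Second Gauss-Newton method; main theorem).** *Let $\mathcal H_2$ be invertible.*

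*(a) $G_2$ is Fréchet differentiable at $w^*$, with $\nabla G_2=I-\alpha\mathcal H_2^{-1}\mathcal H$.*

*(b) If $\mathcal H$ is negative-definite and $0<\alpha<2/\rho(\mathcal H_2^{-1}\mathcal H)$, then $w^*$ is a point of attraction with rate $\rho(\nabla G_2)<1$. This range of step sizes contains $(0,2)$.*

*(c) If the parametrization is value consistent, then $\nabla G_2=I-\alpha\mathcal H_2^{-1}(\mathcal A_1+\mathcal A_2)$. Under constant curvature this equals $I-\alpha\mathcal H_2^{-1}\mathcal A_1$.*

*Proof.* Both theorems are proved in Appendix A.3.

FL also describe convergence through objective values. In part (b) of either theorem, the proof shows that each step multiplies the gap $U(w^*)-U(w_k)$ by at most $\rho(\nabla G_j)^2+o(1)$.

FL state Theorem 4(c) with $\mathcal A_1$ in place of $\mathcal A_1+\mathcal A_2$, and with no curvature condition. That form is correct exactly when $\mathcal A_2(w^*)=0$, which was a standing assumption in Furmston and Lever (2013). It fails in general.

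**Example.** Take one state and two actions, with rewards $1$ and $0$. Let the first action have probability $\tfrac12e^{-w^2}$, where $w\in\mathbb R$. With a single state, Definition 1 holds trivially. The objective is $U(w)=e^{-w^2}/(2(1-\gamma))$.

At $w^*=0$ we have $\nabla\ell=0$ for both actions. Hence $\mathcal A_1=\mathcal H_1=\mathcal H_{12}=0$ and $\mathcal A_2=\mathcal H_2=\mathcal H=-1/(1-\gamma)$. Thus $\nabla G_2=1-\alpha$, whereas omitting $\mathcal A_2$ would give $1$.

For $\gamma=0$ one finds $G_2(w)=(1-\alpha)w$ exactly, so the interval $(0,2)$ cannot be enlarged.

## 5. Relation to Existing Proofs

### 5.1 The Proof of Furmston and Lever

The two proofs establish the same five facts, as follows.

| Fact | FL | This paper |
|---|---|---|
| Expansion of $\mathcal H$ | Series for $\nabla V$ and $\nabla Q$, then a triple sum over time, split into three parts and reordered | Product rule on the right of (4) |
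| $\mathcal H-\mathcal H_2\succeq0$ | An intermediate stage of that expansion | Second derivative test on the left of (4) |
| Advantage form | Two auxiliary matrices and the Fisher information identity | $r$ has conditional mean one |
| $\mathcal H_{12}(w^*)=0$ | Two nested contradictions, using ergodicity | One induction |
| Attraction and rate | Results cited from Ortega and Rheinboldt (1970) | Proved from self-adjointness of the Jacobian |

Our induction uses FL's observation that a state with $\partial_iV=0$ cannot lead to one with $\partial_iV>0$. Running it forward from $D$ removes the need for ergodicity. This also closes a small gap: FL's Theorems 9 and 10 do not assume ergodicity, but they invoke a result that does.

### 5.2 Performance Differences and Expectation Maximization

Neither half of Lemma 1 is new. The equality is a form of the performance difference lemma (Kakade and Langford, 2002), and Tang et al. (2020) develop expansions in powers of $r-1$. The inequality is an EM-type bound in the tradition of Dayan and Hinton (1997). Le Roux (2016) obtains such a bound from $\log x\le x-1$. Ghosh et al. (2020, Section 3.4) state it in the present form and compare it with the exact identity.

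The passage from a touching lower bound to a Hessian inequality, and from there to step sizes in $(0,2)$, belongs to the theory of the EM gradient algorithm (Lange, 1995). Wang et al. (2026) give a related EM analysis of path integral control, using Ostrowski's theorem. Measuring error in the norm defined by the Hessian is a standard device in optimization.

The policy Hessian can also be derived by differentiating the Bellman equations (Kordabad et al., 2022, for deterministic policies; Agarwal et al., 2022). That calculation gives an expansion, but it does not exhibit the sign of $\mathcal H-\mathcal H_2$. The EM argument gives the sign, but not the expansion needed for value consistent policies. A proof of Theorem 4 along those lines therefore needs two separate derivations. The simplification here is that one averaging of (1) does the work of both.

## 6. Conclusions

The local theory of both Gauss-Newton methods follows from relation (1), an induction along the Markov chain, and the spectral theorem. The proof also shows where each hypothesis is used. Non-negative rewards preserve the inequality in (1), and so give the step size range $(0,2)$. Value consistency removes the cross term. Ergodicity and log-concavity of the policy are not needed for convergence.

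## Appendix A. Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Put $r_t:=r(s_t,a_t)$ and $R_t:=R(s_t,a_t)$. Weighting by $r_t$ changes the law of the $t$-th action from $\pi(\cdot|s_t;w)$ to $\pi(\cdot|s_t;v)$. Therefore

$$
U(v)=\mathbb E\sum_{t\ge1}\gamma^{t-1}r_1\cdots r_t\,R_t,\qquad
Q(s_\tau,a_\tau;v)=\mathbb E\Big[\sum_{t\ge\tau}\gamma^{t-\tau}r_{\tau+1}\cdots r_t\,R_t\;\Big|\;s_\tau,a_\tau\Big].
$$

Without the ratios, the same expressions give $U(w)$ and $Q(s_\tau,a_\tau;w)$.

Multiply (1) by $\gamma^{t-1}R_t\ge0$, sum over $t$, and take expectations. The middle member becomes $U(v)-U(w)$. In the outer members, fix $\tau$, sum over $t\ge\tau$, and condition on $(s_\tau,a_\tau)$. They become

$$
\mathbb E\sum_{\tau\ge1}\gamma^{\tau-1}Q(s_\tau,a_\tau;w)\log r_\tau
\qquad\text{and}\qquad
\mathbb E\sum_{\tau\ge1}\gamma^{\tau-1}(r_\tau-1)\,Q(s_\tau,a_\tau;v),
$$

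which proves (4). The reordering is valid because the same calculation with absolute values gives the finite quantities $\langle Q(\cdot\,;w)|\log r|\rangle$ and $\langle|r-1|\,Q(\cdot\,;v)\rangle$. ∎

*Proof of Theorem 1.* Take $v=w+\varepsilon u$ with $u\in\mathbb R^n$, and let primes denote derivatives in $\varepsilon$ at $0$. At that point

$$
r=1,\qquad r'=\ell',\qquad r''=(\ell')^2+\ell''.
$$

The matrices being compared are symmetric, so it suffices to compare their quadratic forms in $u$.

(a) Differentiating the equality in (4) twice gives

$$
U''=\langle r''Q+2r'Q'\rangle=u^\top\big(\mathcal H_1+\mathcal H_2+\mathcal H_{12}+\mathcal H_{12}^\top\big)u.
$$

(b) Given the state, $r$ has mean one, so $\langle r\,V(\cdot\,;w)\rangle$ does not depend on $\varepsilon$. Thus $\langle r''V\rangle=0$, and $\langle r''Q\rangle=\langle r''A\rangle$ as claimed. Given the state, $A$ has mean zero, so $\langle A\ell''\rangle=0$ whenever $\ell''$ depends only on the state.

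(c) By (4), the function $\varepsilon\mapsto U(v)-U(w)-\langle Q(\cdot\,;w)\log r\rangle$ is non-negative, and it vanishes at $0$. Its second derivative there, $U''-\langle Q\ell''\rangle=u^\top(\mathcal H-\mathcal H_2)u$, is therefore non-negative. ∎

### A.2 Proof of Theorem 2

Fix $i$ and work at $w^*$. If $\partial_iV\equiv0$, then $\partial_iQ\equiv0$ by (2), and column $i$ of $\mathcal H_{12}$ is zero.

Otherwise let a prime denote $\pm\partial_i$, with the sign chosen by Definition 1(1) so that $V'\ge0$. Then $Q'\ge0$ by (2). Put $X_t:=\gamma^{t-1}V'(s_t)\ge0$. Differentiating (2) gives $\mathbb EX_1=U'=0$ and

$$
\mathbb E[X_{t+1}\mid s_t]\;=\;\gamma^{t-1}\sum_a\pi(a|s_t)\,Q'(s_t,a)\;=\;X_t-\gamma^{t-1}\sum_a\pi'(a|s_t)\,Q(s_t,a). \tag{5}
$$

By Definition 1(2), the right side is zero whenever $X_t=0$. By induction, $X_t=0$ almost surely for all $t$. For $\gamma>0$ this is the statement about $\nabla V$.

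The first equality in (5) now gives $\langle Q'\rangle=\sum_{t\ge1}\mathbb EX_{t+1}=0$. Since $Q'\ge0$, it vanishes almost everywhere for the measure $\langle\cdot\rangle$. So column $i$ of $\mathcal H_{12}$, which is $\pm\langle Q'\,\nabla\ell\rangle$, is again zero. The formula for $\mathcal H(w^*)$ follows from Theorem 1(a) and (b). ∎

### A.3 Proofs of Theorems 3 and 4

Write either map as $G(w)=w-\alpha B(w)^{-1}\nabla U(w)$, where $B$ is $\mathcal A_1+\mathcal A_2$ or $\mathcal H_2$. At $w^*$, put $M:=B^{-1}\mathcal H$ and $J:=I-\alpha M$.

*Parts (a).* We have $\nabla U(w^*+x)=\mathcal Hx+o(\|x\|)$, and $B(\cdot)^{-1}$ is continuous at $w^*$. Hence

$$
G(w^*+x)-w^*=Jx+o(\|x\|), \tag{6}
$$

so $J$ is the Fréchet derivative.

*Parts (c).* Substituting $\mathcal H=\mathcal A_1+\mathcal A_2$ from Theorem 2 gives both Jacobians, and Theorem 1(b) covers constant curvature. For $G_1$ we have $J=(1-\alpha)I$, so (6) gives $\|G_1(w^*+x)-w^*\|/\|x\|\to|1-\alpha|$ as $x\to0$. This proves the convergence claims in Theorem 3(c).

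*Parts (b).* Both $\mathcal H$ and $B$ are negative-definite. For $G_1$ this is assumed, and for $G_2$ Theorem 1(c) gives $\mathcal H_2\preceq\mathcal H\prec0$.

Give $\mathbb R^n$ the inner product $-x^\top\mathcal Hy$, with norm $\|\cdot\|$. The matrix $\mathcal HM=\mathcal HB^{-1}\mathcal H$ is symmetric, so $M$ and $J$ are self-adjoint. If $Mx=\lambda x$ with $x\ne0$, then $\mathcal Hx=\lambda Bx$, and

$$
\lambda=\frac{x^\top\mathcal Hx}{x^\top Bx}>0.
$$

For $B=\mathcal H_2$ we have $x^\top Bx\le x^\top\mathcal Hx<0$. In that case $\lambda\le1$, and so $2/\rho(M)\ge2$.

If $0<\alpha<2/\rho(M)$, every eigenvalue $1-\alpha\lambda$ of $J$ lies in $(-1,1)$. By self-adjointness, $\|J\|=\rho(J)=:\varrho<1$, and (6) gives

$$
\|G(w^*+x)-w^*\|\le(\varrho+o(1))\,\|x\|. \tag{7}
$$

Thus $G$ maps a small ball about $w^*$ into itself, and $w^*$ is a point of attraction with rate at most $\varrho$. Since $U(w^*)-U(w^*+x)=(\tfrac12+o(1))\|x\|^2$, the factor $\varrho^2+o(1)$ for the objective gap also follows from (7).

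It remains to show that the rate is attained when $\varrho>0$. Split $w_k-w^*=y_k+z_k$ orthogonally, with $y_k$ in the span of the eigenvectors of $J$ whose eigenvalues are $\pm\varrho$. On the orthogonal complement, $J$ has norm $\sigma<\varrho$. Whenever $\|z_k\|\le\|y_k\|$, (6) gives

$$
\|y_{k+1}\|=(\varrho+o(1))\|y_k\|,\qquad\|z_{k+1}\|\le(\sigma+o(1))\|y_k\|.
$$

In a small enough ball the condition $\|z_k\|\le\|y_k\|$ therefore persists. Starting there with $z_0=0$ and $y_0\neq0$ gives $\|w_k-w^*\|^{1/k}\to\varrho$. ∎

## Appendix B. Further Details on Regularity

This appendix gives a way to check Assumption 1 in infinite spaces, and is not used above. Suppose that $\pi$ is positive and three times continuously differentiable in $w$. Suppose also that each parameter has a neighbourhood $N$ and a function $m$ such that

$$
\pi(a|s;u)\Big(1+\sum_{j=1}^3\|\nabla^j\ell(s,a;v)\|\Big)^3\le m(s,a)\quad\text{for all }u,v\in N,\qquad \sup_s\int m(s,a)\,da<\infty .
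$$

With bounded features, this holds for Gibbs policies on finitely many actions and for Gaussian policies with a linear mean.

The first three derivatives of $\pi$ are then bounded by a multiple of $m$. By Taylor's theorem, the operator $\Pi_w$ that averages a bounded function over the action is twice continuously differentiable in operator norm. Hence $V=(I-\gamma\Pi_wP)^{-1}\Pi_wR$ and $Q=R+\gamma PV$ are twice continuously differentiable in the supremum norm. Likewise the discounted state measure $D(I-\gamma\Pi_wP)^{-1}$ is continuous in total variation. The rest of Assumption 1 follows by dominated convergence, with a multiple of $m$ as the dominating function.
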